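# The Price of Data Reuse in Data-Dependent Random Projection for Least Square Regressions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The data-dependent random projection D²RP builds its projection from $n$ training instances and then fits a regression on the same instances. This paper determines what that reuse does to the expected excess risk, for Gaussian data with an arbitrary covariance. We prove that reuse never increases the variance: in a $k$-dimensional projected space it is at most $\sigma^2k/(n-k-1)$, the exact variance of a data-independent projection. For $k$ between a constant and a constant fraction of $n$, we prove a dichotomy. Either reuse is free up to constant factors in risk and dimension, or it acts as a hidden regularizer, and then we find the risk of every regression target up to absolute constants. As a consequence, D²RP needs about $d_2+d_1^2/n$ dimensions, where $d_1$ and $d_2$ are the first and second order effective dimensions. Reuse can turn an exponential decay in $k$ into $\Theta(1/\sqrt{nk})$. It can also improve an optimally tuned rate from $n^{-1/2}$ to $n^{-2/3}$.**

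***Index Terms*—random projection, data reuse, least square regression, implicit regularization**

## I. Introduction

Random projection (RP) lowers the cost of least square regression by fitting the model on $k$ random combinations of the features [1], [2]. The projection is usually independent of the data. The projected instances then remain independent, and classical regression theory applies to them.

Data-dependent projections give up this independence in exchange for a smaller dimension [3], [4], [5]. A particularly simple one is the D²RP of Sturges, Yang, Shafaei and Lan [5], whose directions are random combinations of the training instances. They bound its empirical excess risk by $O(e^{-k/n})$, and they leave open what happens to this decay under the expected risk and the squared loss.

Behind that gap is a question that does not seem to have been asked. D²RP uses every training instance twice, once to generate the features and once to fit them. *What does the second use cost?* One might expect overfitting, and thus extra variance.

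This paper shows that the effect goes the other way. For Gaussian data, the variance of D²RP never exceeds that of a data-independent projection, whatever the covariance. The cost appears in the bias. D²RP with $k$ dimensions cannot learn directions weaker than those an oblivious projection reaches with about $\sqrt{nk}$ dimensions, even when its projected space represents them almost perfectly. Whenever this is the binding limit, we determine both bias and variance up to absolute constants for every target.

We also apply the analysis to minimum norm interpolation and ensemble regression, and give examples in which reuse hurts and helps.

## II. Data Reuse in D²RP for Least Square Regression

Let $X\in\mathbb R^{n\times p}$ have i.i.d. rows from $N(0,\Sigma)$, and let $Y$ be $X\beta$ plus independent $N(0,\sigma^2I)$ noise. We choose coordinates in which $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p>0$, and put $\theta=\Sigma^{1/2}\beta$. The excess risk of a model $b$ is $L(b)=\|\Sigma^{1/2}(b-\beta)\|^2$. We assume $1\le k\le\min(n,p)$ and write $m=n-k$.

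Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of that quantity. The symbols $\lesssim$ and $\asymp$ hide absolute constants. A $k\times k$ Wishart matrix with identity scale and $\ell$ degrees of freedom is denoted by $\Omega_\ell$.

---
**Algorithm 1** D²RP Regression with and without Reuse

**Input:** training data $(X,Y)$, projected dimension $k$

1: Draw $W\in\mathbb R^{k\times n}$ with i.i.d. $N(0,1/k)$ entries and set $R=(WX)^T$.

2: *With reuse, as in [5]:* minimize $\|XRv-Y\|$ over $v$ and return $\hat\beta=Rv$.

3: *Without reuse:* minimize $\|XRv+W^Tw-Y\|$ over $(v,w)$ and return $\tilde\beta=Rv$.

---

To see why line 3 removes the reuse, take an orthogonal matrix $O$, depending only on $W$, whose first $k$ rows span the row space of $W$. Given $W$, the pair $(OX,OY)$ has the law of $(X,Y)$. Both models depend on $R$ only through its range. We may therefore assume that the columns of $R$ are the first $k$ instances. Then $\hat\beta$ is fitted on all $n$ instances, and $\tilde\beta$ only on the last $m$. In particular, our results on a single projection also describe unpenalized Nyström regression with $k$ uniformly chosen landmarks.

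Let $Z\in\mathbb R^{k\times p}$ and $Z'\in\mathbb R^{m\times p}$ be the two row blocks of $X\Sigma^{-1/2}$. They are independent standard Gaussian matrices. Let $z_j\in\mathbb R^k$ be the columns of $Z$, and define
$$A=\Sigma^{1/2}R=\Sigma Z^T,\qquad K=ZA=\sum_j\lambda_jz_jz_j^T,\qquad S=A^TA=\sum_j\lambda_j^2z_jz_j^T .$$
The columns of $U=AS^{-1/2}$ are orthonormal. Put
$$J=U^TZ^TZU=S^{-1/2}K^2S^{-1/2},\qquad \Omega_m=U^TZ'^TZ'U. \tag{1}$$
This $\Omega_m$ is Wishart and independent of $Z$.

Let $a_k=\mathbb E\min_vL(Rv)$ be the approximation error of the projected space. Given $Z$, the model $\tilde\beta$ is an ordinary Gaussian regression on $m$ instances with noise variance $\sigma^2+\min_vL(Rv)$. Since $\mathbb E\,\mathrm{tr}\,\Omega_\ell^{-1}=k/(\ell-k-1)$, the classical calculation [6] gives, for $n>2k+1$,
$$\mathbb EL(\tilde\beta)=a_k+(a_k+\sigma^2)\frac{k}{n-2k-1}. \tag{2}$$
This is our baseline. For D²RP itself we write
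$$\mathbb EL(\hat\beta)=\mathcal B+\sigma^2\mathcal V,\qquad \mathcal V=\mathbb E\,\mathrm{tr}(J+\Omega_m)^{-1},$$
where the bias $\mathcal B$ is the expected excess risk without label noise.

### A. Data in the D²RP Projected Space

We first compare the spread of the projected training data with that of projected test data. Define
$$\Gamma=(R^T\Sigma R)^{-1/2}R^TX^TXR\,(R^T\Sigma R)^{-1/2}.$$
If $R$ were independent of $X$, this matrix would have the law of $\Omega_n$. Call a function of a positive definite matrix *monotone* if it is a bounded, continuous and nondecreasing function of the ordered eigenvalues.

**Theorem II.1.** *For every $\Sigma$, every $k\le\min(n,p)$ and every monotone $\varphi$,*
$$\mathbb E\varphi(\Omega_n)\le\mathbb E\varphi(\Gamma)\le\mathbb E\varphi(\Omega_{n+p-k}). \tag{3}$$
*The left inequality is an equality if $p=k$, and the right one if $\Sigma$ is a multiple of $I$. Consequently, for $k\le n-2$,*
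$$\frac{k}{n+p-2k-1}\le\mathcal V\le\frac{k}{n-k-1}. \tag{4}$$

*Proof.* The eigenvalues of $\Gamma$ are those of $J+\Omega_m$. By orthogonal invariance of $\Omega_m$, the function $\psi(J)=\mathbb E[\varphi(J+\Omega_m)\mid J]$ is monotone. Degrees of freedom add for independent Wishart matrices, so it suffices to show $\mathbb E\psi(\Omega_k)\le\mathbb E\psi(J)\le\mathbb E\psi(\Omega_p)$.

The matrix $J$ has the same eigenvalues as $J_\Sigma=KS^{-1}K$. Write $Z=M^{1/2}F$, where $M=ZZ^T\sim\Omega_p$ and $F$ has orthonormal rows and is independent of $M$. Complete $F$ to an orthogonal matrix with further rows $F_\perp$. Set $\Sigma_{11}=F\Sigma F^T$ and $\Sigma_{21}=F_\perp\Sigma F^T$. Since $F\Sigma^2F^T=\Sigma_{11}^2+\Sigma_{21}^T\Sigma_{21}$,
$$J_\Sigma=M^{1/2}(I+B^TB)^{-1}M^{1/2},\qquad B=\Sigma_{21}\Sigma_{11}^{-1}.$$
Thus $J_\Sigma\preceq M$, with equality if $p=k$ or $\Sigma\propto I$. This gives the upper bound and both equality cases.

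For the lower bound we induct on $p\ge k$. Let $p>k$, and assume by continuity that the $\lambda_j$ are distinct. Replacing $\Sigma$ by $\Sigma'=\Sigma-\lambda_pI$ leaves $\Sigma_{21}$ unchanged and replaces $B$ by $B'=\Sigma_{21}(\Sigma_{11}-\lambda_pI)^{-1}$. The inverse exists almost surely because $\Sigma'$ has rank $p-1\ge k$. Now
$$B=B'(I-\lambda_p\Sigma_{11}^{-1}),$$
and the last factor is a contraction. Each singular value of $B$ is therefore at most the corresponding one of $B'$. So $B^TB\preceq QB'^TB'Q^T$ for an orthogonal $Q$ depending only on $F$, and
$$J_\Sigma\succeq M^{1/2}Q(I+B'^TB')^{-1}Q^TM^{1/2}.$$
Given $F$, the matrix $Q^TMQ$ has the law of $M$. Hence $\mathbb E\psi(J_\Sigma)\ge\mathbb E\psi(J_{\Sigma'})$.

The matrix $J_{\Sigma'}$ does not involve $z_p$. It is the same object in dimension $p-1$, with eigenvalues $\lambda_j-\lambda_p$, so the induction hypothesis applies. Finally, (4) follows by applying (3) to $-\min(\mathrm{tr}\,\Gamma^{-1},c)$ and letting $c\to\infty$. □

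So the variance of D²RP is at most that of any projection drawn independently of the training data, even one that knows $\Sigma$. In high dimension it can be far smaller, which points to a hidden regularizer.

### B. Least Square Regression in the D²RP Projected Space

For a threshold $u>0$, define the effective dimensions
$$d_1(u)=\sum_j\min\Big(1,\frac{\lambda_j}{u}\Big),\qquad d_2(u)=\sum_j\min\Big(1,\frac{\lambda_j^2}{u^2}\Big),$$
and put $d_1(0)=d_2(0)=p$. The *reuse threshold* $s$ is the unique solution of
$$d_1(s)=\sqrt{nk} \tag{5}$$
if $p>\sqrt{nk}$, and $s=0$ otherwise. Our main result is the following.

**Theorem II.2.** *There is an absolute constant $C_0$ such that the following holds for every $\Sigma$ and $\beta$, whenever $C_0\le k\le\min(p,n/C_0)$.*

*(a) If $d_2(s)\le k/2$, then*
$$\mathcal V\asymp\frac{d_2(s)}{n},\qquad \mathcal B\asymp\sum_i\theta_i^2h_i,\qquad h_i=\min\Big\{1,\ \frac{s^4}{\lambda_i^4}+\gamma\frac{s^2}{\lambda_i^2}\Big\}, \tag{6}$$
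*where*
$$\gamma=\frac kn+\frac1k\sum_j\min\Big(\frac{\lambda_j^2}{s^2},\frac{s^2}{\lambda_j^2}\Big).$$

*(b) If $d_2(s)>k/2$, then $\mathcal V\asymp k/n$ and $a_k\le\mathcal B\lesssim a_{\lfloor k/5\rfloor}$.*

*Proof.* Put $\varepsilon=\sqrt{k/n}$. The constant $C_0$ is chosen last, so $k$ is as large and $\varepsilon$ as small as we need. We use two standard facts.

First, for weights $0\le w_j\le w$ and $y\ge0$, with probability at least $1-2e^{-y}$,
$$\Big\|\sum_jw_j(z_jz_j^T-I)\Big\|\lesssim\sqrt{(k+y)\textstyle\sum_jw_j^2}+(k+y)w. \tag{7}$$
This is Bernstein's inequality on a net of the sphere [7, Sections 2.8 and 4.4]. By integration, the right side with $y=0$ also bounds each fixed $L^q$ norm of the left side, up to a constant.

Second, for $y\ge1$ and $m\ge k+4$, the probability that $\|\Omega_m^{-1}\|^{1/2}\ge ey\sqrt m/(m-k+1)$ is at most $y^{-(m-k)}$ [8, Proposition 10.4]. Hence $\|\Omega_m^{-1}\|_{L^4}\lesssim1/n$.

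**Step 1: averaging out the rows that are not reused.** Without label noise, the error $\hat\delta=\Sigma^{1/2}(\beta-\hat\beta)$ minimizes $\|Z'\delta\|^2+\|Z\delta\|^2$ over $\delta\in\theta+\mathrm{range}(A)$. Define the matrix $\Delta$ by letting $\Delta\theta$ minimize
$$m\|\delta\|^2+\|Z\delta\|^2 \tag{8}$$
over the same set. The two normal equations give
$$\hat\delta-\Delta\theta=-U(J+\Omega_m)^{-1}U^T(Z'^TZ'-mI)\Delta\theta .$$
Given $Z$, the columns of $U$ and the vector $\Delta\theta$ lie in a fixed space of dimension at most $k+1$. By (7), the compression of $Z'^TZ'-mI$ to that space has $L^4$ norm $\lesssim\sqrt{nk}$. Therefore
$$\mathbb E\big[\|\hat\delta-\Delta\theta\|^2\mid Z\big]\lesssim\varepsilon^2\|\Delta\theta\|^2, \tag{9}$$
and so $\mathcal B\asymp\mathbb E\|\Delta\theta\|^2$.

Changing the sign of one column $z_i$ conjugates $\Delta$ by a diagonal sign matrix. Thus $\mathbb E\Delta^T\Delta$ is diagonal, and the same holds for $\mathbb EUU^T$. Let $b_i=\mathbb E\|\Delta e_i\|^2$, and let $q_i(\ell)$ be the value of $a_\ell$ for $\theta=e_i$. Then
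$$\mathcal B\asymp\sum_i\theta_i^2b_i,\qquad a_\ell=\sum_i\theta_i^2q_i(\ell). \tag{10}$$

For the variance, Jensen's inequality gives $\mathcal V\ge\mathbb E\,\mathrm{tr}(J+mI)^{-1}$. Also $(J+\Omega_m)^{-1}\preceq\max(1,m\|\Omega_m^{-1}\|)(J+mI)^{-1}$. By independence and (1),
$$\mathcal V\asymp\mathbb E\,\mathrm{tr}\big[S(K^2+mS)^{-1}\big], \tag{11}$$
and this trace is always at most $k/m$.

**Step 2: a lower bound on the approximation error.** We claim that
$$d_2(u)\ge2\ell+2\quad\Longrightarrow\quad q_i(\ell)\ge\frac{u^2}{u^2+\lambda_i^2}. \tag{12}$$
In this step the $z_j$ lie in $\mathbb R^\ell$. With $S_i=\sum_{j\ne i}\lambda_j^2z_jz_j^T$, the Sherman–Morrison formula gives $q_i(\ell)=\mathbb E(1+\lambda_i^2z_i^TS_i^{-1}z_i)^{-1}$. Put $w_j=\min(1,\lambda_j^2/u^2)$. Then $S_i\succeq u^2\bar S$, where $\bar S=\sum_{j\ne i}w_jz_jz_j^T$ is the Gram matrix of $\ell$ independent Gaussian vectors with covariance $\mathrm{diag}(w_j)_{j\ne i}$.

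The number $1/(\bar S^{-1})_{11}$ is the squared distance of the first vector from the span of the others. Given the others, it is a Gaussian quadratic form with eigenvalues $\omega_r\in[0,1]$ whose sum is at least $(d_2(u)-1)-(\ell-1)\ge\ell+2$. The conditional mean of its reciprocal is
$$\int_0^\infty\prod_r(1+2y\omega_r)^{-1/2}dy\le\int_0^\infty(1+2y)^{-(\ell+2)/2}dy=\frac1\ell .$$
So $\mathbb E\,\mathrm{tr}\,S_i^{-1}\le u^{-2}$, and Jensen's inequality gives (12).

**Step 3: a coarse upper bound.** Call $u$ *admissible* if $d_2(u)\le k/2$ and $d_1(u)\le\sqrt{nk}$. Scaling $\Sigma$ changes neither $\Delta$ nor $J$, so in Steps 3 to 5 we fix an admissible $u$ and scale it to $1$.

Define the head $\mathcal H=\{j:\lambda_j>1\}$, which has at most $k/2$ elements. Let $K_0$ and $S_0$ be the parts of the sums $K$ and $S$ over $j\notin\mathcal H$. Let $T=\sum_{j\notin\mathcal H}\lambda_j\le\sqrt{nk}$. Since $\sum_{j\notin\mathcal H}\lambda_j^2\le k/2$, inequality (7) gives, for each fixed $q$,
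$$\|K_0-TI\|_{L^q}\lesssim k,\qquad\|S_0\|_{L^q}\lesssim k,\qquad\|Z_{\mathcal I}\|_{L^q}\lesssim\sqrt k, \tag{13}$$
where $Z_{\mathcal I}$ consists of any fixed set $\mathcal I$ of at most $k$ columns.

For $i\in\mathcal H$ we use the usual range finder test vector [8]. Let $P$ project onto the orthogonal complement of the other head columns, and take $v=Pz_i/(\lambda_i\|Pz_i\|^2)$. Then $\delta=e_i-Av$ vanishes on $\mathcal H$, so $\|\delta\|^2=v^TS_0v$ and $Z\delta=-K_0v$. The vector $v$ is independent of $(K_0,S_0)$. Also $\mathbb E\|v\|^2\lesssim1/(k\lambda_i^2)$, because $\|Pz_i\|^2$ is chi-square with at least $k/2$ degrees of freedom. For $i\notin\mathcal H$ we take $v=0$. Inserting these vectors in (8) gives, in the original scale,
$$q_i(k)\lesssim\min(1,u^2/\lambda_i^2),\qquad b_i\lesssim\min(1,u^2/\lambda_i^2). \tag{14}$$
The first bound does not involve $K_0$, so it needs only $d_2(u)\le k/2$.

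**Step 4: a ridge resolvent.** For $t\in[k/4,2k]$ define
$$\Delta^*=(I+AA^T/t)^{-1}=I-A(tI+S)^{-1}A^T .$$
Let $G_i$ be the inverse of $tI+S$ with the $i$-th term of $S$ removed. Define $G_{ij}$ likewise with two terms removed. Put $g_i=z_i^TG_iz_i$ and $g_{ij}=z_j^TG_{ij}z_j$. For $j\ne i$, the Sherman–Morrison formula gives
$$\Delta^*_{ii}=\frac1{1+\lambda_i^2g_i},\qquad\Delta^*_{ji}=-\frac{\lambda_i\lambda_j\,z_j^TG_{ij}z_i}{(1+\lambda_i^2g_i)(1+\lambda_j^2g_{ij})}. \tag{15}$$

Each $G\in\{G_i,G_{ij}\}$ satisfies $P/(t+\|S_0\|)\preceq G\preceq I/t$, where $P$ projects onto the orthogonal complement of the head columns that were not removed. This $P$ has rank at least $k/2$ and is independent of the removed columns. By (13), chi-square moments and Hölder's inequality,
$$\|g\|_{L^8}+\|1/g\|_{L^8}\lesssim1\qquad\text{for }g\in\{g_i,g_{ij}\}. \tag{16}$$
The ratio $(1+\lambda^2g)/(1+\lambda^2)$ lies between $\min(1,g)$ and $\max(1,g)$. Hence
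$$\mathbb E\Delta^*_{ii}\asymp\|\Delta^*_{ii}\|_{L^2}\asymp(1+\lambda_i^2)^{-1}. \tag{17}$$

In the same way,
$$|\Delta^*_{ji}|=\frac{\lambda_i\lambda_j}{(1+\lambda_i^2)(1+\lambda_j^2)}\,\rho|\chi|,\qquad\chi=z_j^TG_{ij}z_i,$$
where $\|\rho\|_{L^4}+\|1/\rho\|_{L^4}\lesssim1$. Given $G_{ij}$, the second moment of $\chi$ is $\mathrm{tr}\,G_{ij}^2$ and its fourth moment is at most $9(\mathrm{tr}\,G_{ij}^2)^2$. The bounds on $G_{ij}$ therefore give $\mathbb E|\chi|\asymp\|\chi\|_{L^4}\asymp k^{-1/2}$. Since
$$\mathbb E|\chi|\,/\,\|1/\rho\|_{L^2}\le\|\rho\chi\|_{L^2}\le\|\rho\|_{L^4}\|\chi\|_{L^4},$$
we get $\mathbb E(\Delta^*_{ji})^2\asymp f_if_j/k$, where $f_j=\min(\lambda_j^2,\lambda_j^{-2})$. Summing over $j$,
$$b_i^*:=\mathbb E\|\Delta^*e_i\|^2\asymp\frac1{(1+\lambda_i^2)^2}+\frac{f_i}k\sum_jf_j. \tag{18}$$
The added term $j=i$ is absorbed by the first summand.

**Step 5: the variance from below, and part (b).** From $Kv=Z_{\mathcal H}(Av)_{\mathcal H}+K_0v$ we get
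$$K^2+mS\preceq n\kappa(S+kI),\qquad\kappa=1+\frac{2\|Z_{\mathcal H}\|^2}n+\frac{2\|K_0\|^2}{nk}.$$
Here $\|\kappa\|_{L^2}\lesssim1$ by (13). Taking $t=k$ in (15),
$$\mathrm{tr}\big[S(S+kI)^{-1}\big]=\sum_j(1-\Delta^*_{jj})\ge\sum_j\min(1,g_j)\frac{\lambda_j^2}{1+\lambda_j^2}.$$
By Jensen's inequality and (16), $\mathbb E[\min(1,g_j)/\kappa]\ge1/\mathbb E[\kappa\max(1,1/g_j)]\gtrsim1$. So (11) yields
$$\mathcal V\gtrsim d_2(u)/n\qquad\text{for every admissible }u. \tag{19}$$

In case (b), choose $u>s$ with $d_2(u)=k/2$. It is admissible, so (11) and (19) give $\mathcal V\asymp k/n$. The bound $\mathcal B\ge a_k$ holds by definition. The upper bound follows from (10), (14) and (12) with $\ell=\lfloor k/5\rfloor$. This proves (b).

**Step 6: the variance in part (a).** Now $s$ itself is admissible, and we scale it to $1$. By (5), $T=\sqrt{nk}-|\mathcal H|\ge\sqrt{nk}/2$. From here on we take $t=T^2/m$, which lies in $[k/4,2k]$.

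Let $\tau=\sum_{j\notin\mathcal H}\lambda_j^2\le d_2(s)$. The tail eigenvalues are at most $\min(1,\sqrt\tau)$. With $y=k\max(1,\tau^{-1/2})$, the right side of (7) is $O(k)$, which is $O(\varepsilon T)$. Hence $K\succeq K_0\succeq(T/2)I$ outside an event of probability at most $2e^{-y}\lesssim y^{-2}\le\tau/k^2$.

That event contributes $O(\tau/n)$ to (11). Outside it we have $K^2+mS\succeq(m/4)(tI+S)$, so the trace in (11) is at most
$$\frac4m\sum_j(1-\Delta^*_{jj})\le\frac4m\sum_j\max(1,g_j)\frac{\lambda_j^2}{1+\lambda_j^2}.$$
Together with (16) and (19), this proves $\mathcal V\asymp d_2(s)/n$.

**Step 7: the reused rows act as a penalty.** Fix $i$, let $\mathcal I=\mathcal H\cup\{i\}$, and put $\Xi=\sum_{j\notin\mathcal I}\lambda_jz_jz_j^T-TI$. As in (13), $\|\Xi\|_{L^4}\lesssim k$. For $\delta=e_i-Av$,
$$-Z\delta=Tv+\Xi v-Z_{\mathcal I}\delta_{\mathcal I}.$$
As $v$ varies, $\xi=(\sqrt m\,\delta,\,Tv)$ ranges over an affine space. The objective (8) equals $\|(I+N)\xi\|^2$, where
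$$N=\begin{pmatrix}0&0\\-\bar Z/\sqrt m&\Xi/T\end{pmatrix}$$
and $\bar Z$ is $Z$ with the columns outside $\mathcal I$ set to zero. Thus $\zeta=\|N\|$ satisfies $\|\zeta\|_{L^4}\lesssim\varepsilon$.

Let $\xi^\circ$ minimize $\|(I+N)\xi\|$ and let $\xi^*$ minimize $\|\xi\|$ on the affine space. The second problem is a ridge regression with penalty $t$. Its error vector is $\Delta^*e_i$, and $\|\xi^*\|^2=m\Delta^*_{ii}$. We claim that
$$\|\Delta e_i-\Delta^*e_i\|\le9\zeta\sqrt{\Delta^*_{ii}}. \tag{20}$$

Suppose $\zeta\le1/4$. Put $\Psi=(I+N)^T(I+N)$ and $x=\xi^\circ-\xi^*$. Optimality gives $x^T\Psi\xi^\circ=x^T\xi^*=0$. Hence
$$\tfrac9{16}\|x\|^2\le x^T\Psi x=-x^T(\Psi-I)\xi^*\le\tfrac94\zeta\|x\|\|\xi^*\|,$$
which implies (20). Suppose instead $\zeta>1/4$. Then $\sqrt m\|\Delta e_i\|\le\|(I+N)\xi^\circ\|\le(1+\zeta)\|\xi^*\|$ and $\sqrt m\|\Delta^*e_i\|\le\|\xi^*\|$. Since $2+\zeta\le9\zeta$, (20) holds again.

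Put $r_i=\varepsilon^2/(1+\lambda_i^2)$. By (17), (20) and Cauchy–Schwarz,
$$\mathbb E\|\Delta e_i-\Delta^*e_i\|^2\lesssim r_i. \tag{21}$$
Since $\sum_jf_j\le k/2$, formula (18) shows that $h_i\asymp b_i^*+r_i$. Therefore $b_i\lesssim h_i\lesssim b_i+r_i$. It remains to prove $b_i\gtrsim r_i$.

**Step 8: an exact diagonal entry.** Write $z=z_i$ and $\lambda=\lambda_i$. Let $K_i$ and $S_i$ omit the $i$-th term, and put $H=mS_i+K_i^2$. In terms of $d=\delta_i$, problem (8) for $\theta=e_i$ is to minimize
$$md^2+mv^TS_iv+\|dz-K_iv\|^2\qquad\text{subject to }d+\lambda z^Tv=1.$$
Substitute $w=v-dH^{-1}K_iz$. The objective becomes $\nu d^2+w^THw$ and the constraint becomes $\alpha d+\lambda z^Tw=1$, where
$$\nu=m+\|z\|^2-z^TK_iH^{-1}K_iz,\qquad\alpha=1+\lambda z^TH^{-1}K_iz.$$
Hence
$$\Delta_{ii}=\frac{\alpha}{\alpha^2+\nu\lambda^2z^TH^{-1}z}.$$

Condition on all columns except $z$. Let $\eta=\mathrm{tr}\,H^{-1}$, and let $\mu$ be the smallest eigenvalue of $K_i$. Then $\mathbb E_z\alpha\ge1+\lambda\mu\eta$. Since $K_iH^{-1}K_i\preceq I$, the denominator is positive and at most $2+(m+3\|z\|^2)\lambda^2z^TH^{-1}z$. Its conditional $L^2$ norm is therefore $O(1+n\lambda^2\eta)$. Writing $\alpha$ as $\Delta_{ii}$ times the denominator and applying Cauchy–Schwarz,
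$$(\mathbb E_z\Delta_{ii}^2)^{1/2}\gtrsim\frac{1+\lambda\mu\eta}{1+n\lambda^2\eta}\ge\min\Big(1,\frac{\mu}{n\lambda}\Big). \tag{22}$$
This inequality holds for any spectrum with $p>k$.

In case (a), $\mu\ge T-\|\Xi\|\ge T/2$ with probability at least $1/2$. Since $T/n\asymp\varepsilon$, we get $b_i\gtrsim\min(1,\varepsilon^2/\lambda_i^2)\ge r_i$. Thus $b_i\asymp h_i$, and (10) completes the proof. □

Comparison with (2) shows that reuse is free in case (b), up to constant factors in risk and dimension. In case (a), every generating instance has a large inner product with itself, and fitting on these instances adds a penalty close to $T^2\|v\|^2$. The next corollary expresses this as a law of dimension efficiency.

**Corollary II.3.** *Let $k$ be as in Theorem II.2, let $u>0$, and put $D(u)=d_2(u)+d_1(u)^2/n$. Then*
$$k\ge2D(u)\ \Longrightarrow\ \mathcal B\lesssim\sum_i\theta_i^2\min\Big(1,\frac{u^2}{\lambda_i^2}\Big),\qquad\quad k\le\frac{D(u)}4\ \Longrightarrow\ \mathcal B\gtrsim\sum_{\lambda_i\le u}\theta_i^2 .$$

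*Proof.* In the first case $u$ is admissible, and (14) applies. In the second case, (12) applies if $d_2(u)\ge3k$. Otherwise $d_1(u)>\sqrt{nk}$, so $u<s$ and $d_2(s)<3k$.

Scale $s$ to $1$. The eigenvalues that are at most $1$ have sum at least $\sqrt{nk}-3k$ and sum of squares at most $3k$. By (7), $\mu\ge\sqrt{nk}/2$ with probability at least $1/2$. On that event $\eta\le k/\mu^2\le4/n$, and the first inequality in (22) gives $b_i\gtrsim1$ whenever $\lambda_i\le1$. □

Without reuse, (2), (12) and (14) show that the dimension needed to reach the threshold $u$ is of order $d_2(u)$. For an oblivious Gaussian projection, $A$ is replaced by $\Sigma^{1/2}Z^T$, and the same bounds give $d_1(u)$. D²RP needs $d_2(u)+d_1(u)^2/n$. Its saving over RP is therefore at most of order $n/d_1(u)$, however small $d_2(u)$ is.

Our results have limits. They assume Gaussian data and a well-specified linear model. Theorem II.2 requires $C_0\le k\le n/C_0$, and its part (b) loses a factor of five in the dimension. Theorem II.1 has neither of these last two limits.

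### C. Compare with Prior Analyses

The bound of [5] concerns the training error, and its factor $e^{-k/n}$ stays between $1/e$ and $1$ for $k\le n$. Upper bounds for related data-dependent projections appear in [3], [4], and in [9] for fixed design. For random design, optimal rates are known for sketched and Nyström methods with an explicit regularizer [10], [11], [12]. Those rates are worst cases over classes of problems. Formula (6) bounds the unregularized estimator from both sides on each individual problem.

The approximation error $a_k$ is governed by an expected Gaussian projection, an object studied in [8], [13]. We claim no novelty for the estimates of $q_i$ in (12) and (14). The two fits in Algorithm 1 share the same $a_k$, so it cannot reveal the effect of reuse.

That many weak features regularize a regression is known from the study of interpolation and ridge regression [14], [15], [16], and our head and tail split comes from that work. Instance-wise bounds are known for ridge regression [15], and instance-wise comparisons now cover monotone spectral filters [17]. A single D²RP fit is not a spectral filter. Its threshold is also different. A fixed tail of trace $T$ made of very small eigenvalues shrinks minimum norm interpolation at level $T/n$, whereas (5) gives $T/\sqrt{nk}$.

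Related effects are known for principal components, whose scores are inflated on the training data [18]. Corrections for this kind of shrinkage are studied in [19], [20], and [20] uses sample splitting. We know of no earlier version of the finite-sample ordering (3).

## III. Two More Applications

### A. Minimum Norm Interpolation

When $k=n\le p$, D²RP returns the minimum norm interpolator $X^\dagger Y$. Its variance given $X$ is $\sigma^2V$, where $V=\mathrm{tr}\big[(X^\dagger)^T\Sigma X^\dagger\big]=\mathrm{tr}\,\Gamma^{-1}$. The next result says that the double descent peak at $p=n$ is the worst case for this variance over all dimensions and covariances.

**Corollary III.1.** *For every $p\ge n$, every $\Sigma$ and every $y>0$,*
$$\Pr(V>yn)\le\Pr(\mathrm{tr}\,\Omega_n^{-1}>yn)\le14/\sqrt y,$$
*where $\Omega_n$ is $n\times n$. The first inequality is an equality when $p=n$.*

*Proof.* The first inequality and its equality case follow from Theorem II.1. For the second, write $\Omega_n=G^TG$ with $G$ square and standard Gaussian, and let $g$ be an independent standard Gaussian vector. Given $G$, the Paley–Zygmund inequality shows that $\|G^{-1}g\|^2>\frac12\mathrm{tr}\,\Omega_n^{-1}$ with probability at least $1/12$. Also $\|G^{-1}g\|^2$ has the law of a ratio $\chi_n^2/\chi_1^2$ of independent variables, which exceeds $yn/2$ with probability at most $2/\sqrt{\pi y}$. Multiplying by $12$ gives the claim. □

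### B. Ensemble Regression

Ensembles of projected regressions are used in [2], [5]. Let $\bar\beta\in\mathbb R^p$ be the average of any number of D²RP models $\hat\beta$, built from independent matrices $W$ and the same data. Averaging does not remove the reuse threshold.

**Corollary III.2.** *In case (a) of Theorem II.2, every ensemble size gives $\mathbb EL(\bar\beta)\gtrsim\sum_{\lambda_i\le s}\theta_i^2$.*

*Proof.* The ensemble has the same mean as a single model, so $\mathbb EL(\bar\beta)\ge\|\mathbb E\hat\delta\|^2$. By sign symmetry of the columns of $X$, we have $(\mathbb E\hat\delta)_i=c_i\theta_i$ with $c_i$ independent of $\theta$. Take $\theta=e_i$ with $\lambda_i\le s$. Then (9), (14) and (21) give $c_i\ge\mathbb E\Delta^*_{ii}-O(\varepsilon)$, which is $\gtrsim1$ by (17). □

## IV. Examples

We evaluate the bounds analytically on two spectra.

### A. Reuse Destroys an Exponential Decay

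Let $\lambda_j=2^{-j}+1/p$ with $p\ge n^2$, so that $\mathrm{tr}\,\Sigma\le2$. Let $\sigma=0$ and $C\log n\le k\le n/C$ for a large constant $C$. For $1/p\le u\le1$,
$$1/u\le d_1(u)\le2/u,\qquad d_2(u)\lesssim\log(2/u)+1/(pu^2).$$
Thus $s\asymp(nk)^{-1/2}$ and case (a) holds. We have $\lambda_ih_i\le2s$ for all $i$, and some $\lambda_i$ lies in $[s/2,s]$. For the fit without reuse, apply (2) and the first bound in (14) with $u=2^{-ck}+C(pk)^{-1/2}$, where $c>0$ is a small constant. The result is
$$\sup_{\|\beta\|\le1}\mathbb EL(\hat\beta)\asymp\frac1{\sqrt{nk}},\qquad\sup_{\|\beta\|\le1}\mathbb EL(\tilde\beta)\lesssim2^{-ck}+\frac1{\sqrt{pk}} .$$
For large $p$, the projected space contains an exponentially accurate model, yet the expected excess risk of D²RP decays only as $k^{-1/2}$. Adding $W^T$ as $k$ nuisance columns restores the exponential decay.

### B. Reuse Improves the Tuned Rate

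Let $n$ be a large cube. Let $\lambda_1=1$, followed by $n^{4/3}$ eigenvalues equal to $n^{-2/3}$, and take $\beta=e_1$ and $\sigma=1$. For $k=n^{2/3}$ we get $s\asymp n^{-1/6}$, $d_2(s)\asymp n^{1/3}$ and $\gamma\asymp n^{-1/3}$. Theorem II.2(a) gives
$$\mathbb EL(\hat\beta)\asymp n^{-2/3}.$$
Now take any $k<(n-1)/2$. Inequality (12) with $u^2=1/(2k+1)$ gives $a_k\ge1/(2k+2)$. By (2),
$$\mathbb EL(\tilde\beta)\ge\frac1{2k+2}+\frac kn\gtrsim n^{-1/2}.$$
Here reuse wins by a polynomial factor, even against the best such dimension for the fit without it.

## V. Conclusion and Future Work

This paper identifies the effect of fitting D²RP on the data that generated it. For Gaussian data, reuse never adds variance. It shrinks the directions below the threshold defined by $d_1(s)=\sqrt{nk}$, and so raises the required dimension from $d_2$ to $d_2+d_1^2/n$. Depending on the problem, this can hurt or help by more than any constant factor. It would be interesting to extend the bias formula to $k$ close to $n$, and to learn whether the variance ordering has an analogue for non-Gaussian kernel features.
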